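\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{parskip}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\bin}{bin}

\title{Proving Reversibility of the Step-Size-Adaptive \\
No-U-Turn Sampler using a Fixed Binary Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The step-size-adaptive no-U-turn sampler (NUTS) of Bou-Rabee, Carpenter, Kleppe and Marsden lets the leapfrog step size depend on the random doubling directions. To prove reversibility, one must therefore track these directions from the current state to the proposal, and the known proof does so through a long sequence of lemmas. We give a short, self-contained proof. We read the directions as the binary digits of a leaf in a fixed tree. The possible orbits then partition the leaves, the reverse directions are the digits of the proposed leaf, and detailed balance reduces to the symmetry of an explicit finite matrix.
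\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo explores a target distribution by following leapfrog trajectories, and its efficiency depends on both their length and their step size \cite{Duane,Neal2011}. The no-U-turn sampler (NUTS) chooses the length automatically \cite{HG,Betancourt}. It doubles an orbit in random directions until a U-turn appears, and then draws the next state from that orbit.

Bou-Rabee, Carpenter, Kleppe and Marsden showed how to choose the step size locally as well \cite{BCKM}. Their sampler draws the entire string $B$ of doubling directions in advance, and selects a step size using trial orbits built with $B$. It accepts the resulting proposal if the same step size could have been selected from the proposal, using a second string $B^*$. Their main theorem states that this chain is reversible. The proof passes through eight lemmas and two corollaries, and then invokes the reversibility theorem for Gibbs self-tuning (GIST) \cite{GIST}. We know of no other proof for this sampler. The later schemes in \cite{WALNUTS,TKB} adapt the step size within an orbit, and are different Markov chains.

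At a fixed step size, it is well known that a NUTS orbit is equally likely to be built from each of its points. This idea comes from Neal's doubling procedure for slice sampling \cite{Neal2003} and from Hoffman and Gelman \cite{HG}. It is developed in \cite{Betancourt,PA,ALL,DGKSV,GIST}, and \cite{Bala} uses it to express the choice of a new point in the orbit as an orthogonal projection. However, this equality of probabilities averages over $B$. In the adaptive sampler, $B$ need not be uniform once the step size is given. Even the directions left unused by the final orbit can affect the step size, because a trial orbit may be longer. A statement about each individual string $B$ is needed.

This paper obtains such a statement by a change of coordinates. We place the current state in the longest orbit that $B$ could produce, and hold that orbit fixed. The pair $(\text{state},B)$ becomes a leaf $n$ of a binary tree, and $B$ is the binary expansion of $n$. Orbit selection returns the largest subtree that contains $n$ and has no U-turn strictly below its root. Such maximal subtrees partition the leaves. The proposal is a second leaf $m$ in the same part, and $B^*$ is the binary expansion of $m$. Thus we never have to compare a forward run of the doubling procedure with a reverse run, which is the longest part of the argument in \cite{BCKM}. Nor do we have to verify an involution or appeal to a general Metropolis theorem. The proof uses two short lemmas, with one induction between them.

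Several ingredients are borrowed. Placing the current state at a uniform offset in a window of states is due to Neal \cite{Neal1994}. Encoding directions by an integer is a familiar device, found in \cite{ALL,DGKSV,BCKM,WALNUTS} and in the software \cite{Papp}. The disjointness of maximal dyadic intervals is a standard tool in analysis. Our contribution is to apply these ideas to the tree of maximal depth, unused directions included, where both the selected orbit and $B^*$ have closed descriptions.

The rest of the paper has two parts. Section~\ref{sec:sampler} defines the sampler. Section~\ref{sec:proof} sets up the tree, proves the theorem, and then proves the two lemmas.

\section{Brief review of step-size-adaptive NUTS}
\label{sec:sampler}

Let $U:\R^d\to\R$ be continuously differentiable with $\int e^{-U}<\infty$, and let $\pi$ be the probability distribution with density proportional to $e^{-U}$. Points of phase space are written $x=(\theta,\rho)\in\R^{2d}$, and $H(x)=U(\theta)+\frac12|\rho|^2$. We write $[a:b]$ for the integer interval $\{a,\dots,b\}$.

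The leapfrog map $\Phi_\varepsilon$ applies the shear $(\theta,\rho)\mapsto(\theta,\rho-\frac{\varepsilon}{2}\nabla U(\theta))$, then the shear $(\theta,\rho)\mapsto(\theta+\varepsilon\rho,\rho)$, and then the first shear again. Each shear is a homeomorphism, and preserves Lebesgue measure by Fubini's theorem. Fix a coarse step size $h>0$ and a maximal number $M\ge1$ of doublings. For an integer $k\ge0$, one coarse step is the map
\[
T_k=\big(\Phi_{2^{-k}h}\big)^{2^k},
\]
which is therefore a homeomorphism of $\R^{2d}$ preserving Lebesgue measure. Negative powers of $T_k$ denote powers of its inverse.\footnote{In \cite{BCKM} these are computed by flipping the momentum before and after integrating. This gives the same map, because conjugation by the flip inverts each shear and the sequence of shears is a palindrome.}

\subsection{Orbit selection}

Fix $k$, which we suppress in the next two definitions. For $I=[a:b]$, let $(\theta_-,\rho_-)=T_k^a x$ and $(\theta_+,\rho_+)=T_k^b x$. The U-turn indicator is
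\[
u_x(I)=\one\{\rho_+\cdot(\theta_+-\theta_-)<0\ \text{ or }\ \rho_-\cdot(\theta_+-\theta_-)<0\},
\]
and it vanishes on singletons. When $|I|$ is a power of two, the sub-U-turn indicator is
\begin{equation}\label{eq:s}
s_x(I)=\begin{cases}
0 & \text{if } |I|=1,\\
\max\{u_x(I),\,s_x(I^-),\,s_x(I^+)\} & \text{otherwise,}
\end{cases}
\end{equation}
where $I^-$ and $I^+$ are the left and right halves of $I$.

\begin{algorithm}[Orbit selection]\label{alg:orbit}
The inputs are $k$, a state $x$, and a string $B\in\{0,1\}^M$. Start with $I=\{0\}$. In rounds $i=1,\dots,M$, do the following.
\begin{enumerate}
\item Form the extension $\widetilde I=I+(-1)^{B_i}2^{i-1}$.
\item If $u_x(I)=s_x(\widetilde I)=0$, replace $I$ by $I\cup\widetilde I$. Otherwise leave the loop.
\end{enumerate}
The output is the final interval $I$, denoted by $I_k(x,B)$.
\end{algorithm}

\subsection{Transition step}
\label{sec:step}

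The exponent $k$ is drawn from a law $p(k\mid x,B)$. In \cite{BCKM}, a search runs Algorithm~\ref{alg:orbit} with $k=1,2,\dots$. It stops at the first value $\widetilde k(x,B)$ for which the gap $\Delta H$ between the largest and smallest recorded energies satisfies $e^{-\Delta H}\ge a_{\min}$, for a given $a_{\min}\in(0,1)$. The law is then
\begin{equation}\label{eq:p}
p(k\mid x,B)=\tfrac13\,\one\{|k-\widetilde k(x,B)|\le1\}.
\end{equation}
For each $k$ and $B$, the gap is continuous in $x$ on each of finitely many Borel pieces, so $p$ is Borel. We use nothing else about the search.

Accordingly, a \emph{step-size law} is any Borel function $p\ge0$ with $\sum_{k\ge0}p(k\mid x,B)\le1$. With the leftover probability, the chain stays where it is. This convention also defines the transition when the search does not terminate, since then $\widetilde k=\infty$ and $p=0$. It has no effect if the search always terminates.

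\begin{algorithm}[Step-size-adaptive NUTS]\label{alg:nuts}
The input is the current position $\theta$.
\begin{enumerate}
\item Draw $\rho\sim\mathrm{normal}(0,\mathrm{I}_{d\times d})$ and $B\sim\mathrm{uniform}(\{0,1\}^M)$ independently. Set $x=(\theta,\rho)$.
\item Draw $k\sim p(\cdot\mid x,B)$. Set $I=I_k(x,B)$ and $\ell=\log_2|I|$.
\item Draw $L\in I$ with probability proportional to $e^{-H(T_k^Lx)}$. Set $x^*=(\theta^*,\rho^*)=T_k^Lx$.
\item Start from $J=I$. For $i=\ell,\dots,1$, set $B_i^*=0$ if $L\in J^-$ and $B_i^*=1$ if $L\in J^+$, and replace $J$ by the half that contains $L$. For $i>\ell$, set $B_i^*=B_i$.
\item Accept, and return $\theta^*$, with probability $1\wedge\dfrac{p(k\mid x^*,B^*)}{p(k\mid x,B)}$. Otherwise return $\theta$.
\end{enumerate}
\end{algorithm}

For the law \eqref{eq:p}, step~5 accepts exactly when $|k-\widetilde k(x^*,B^*)|\le1$. Algorithm~\ref{alg:nuts} is then the sampler \texttt{adaptNUTS} of \cite[Algorithm~7]{BCKM}.\footnote{There, step~3 is done in one pass over $I=[a:b]$. With weights $w_j$ and partial sums $S_j=w_a+\dots+w_j$, index $j$ replaces the current choice with probability $w_j/S_j$. It is thus the final choice with probability $(w_j/S_j)\prod_{i=j+1}^{b}S_{i-1}/S_i=w_j/S_b$, as in step~3.}

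\section{Reversibility on a fixed tree}
\label{sec:proof}

\subsection{Notation}

Call the elements of $\Lambda=[0:2^M-1]$ \emph{leaves}. A \emph{block} of level $i\in[0:M]$ is a subset of $\Lambda$ of the form $[r2^i:(r+1)2^i-1]$ with $r$ an integer. The blocks containing a leaf $n$ form a chain
\[
\{n\}=D_0(n)\subset D_1(n)\subset\dots\subset D_M(n)=\Lambda,
\]
where $D_i(n)$ has level $i$. The binary expansion $n=\sum_{i=1}^M2^{i-1}\bin_i(n)$ defines a bijection $\bin:\Lambda\to\{0,1\}^M$, and its digits describe this chain:
\begin{equation}\label{eq:digits}
\bin_i(n)=\begin{cases}
0&\text{if $D_{i-1}(n)$ is the left half of $D_i(n)$,}\\
1&\text{if $D_{i-1}(n)$ is the right half of $D_i(n)$.}
\end{cases}
\end{equation}

Given $k$ and $z\in\R^{2d}$, attach to each leaf $n$ the state $z_n=(\theta_n,\rho_n)=T_k^nz$. Call a block \emph{admissible} if it is a singleton or if $s_z$ vanishes on both of its halves. Let $O(n)$ be the largest admissible block containing $n$. These notions depend only on $k$ and $z$. The blocks $O(n)$ partition the leaves:
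\begin{equation}\label{eq:partition}
m\in O(n)\quad\Longrightarrow\quad O(m)=O(n).
\end{equation}
Indeed, $O(n)$ is an admissible block containing $m$, so $O(n)\subseteq O(m)$. Then $O(m)$ is an admissible block containing $n$, so $O(m)\subseteq O(n)$. Figure~\ref{fig:tree} shows an example.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.75cm,y=0.6cm]
\fill[black!15] (0,1) rectangle (4,2);
\fill[black!15] (4,2) rectangle (8,3);
\fill[black!15] (8,3) rectangle (16,4);
\foreach \lev/\wid/\num in {0/1/15,1/2/7,2/4/3,3/8/1}{
  \foreach \r in {0,...,\num}{
    \draw (\r*\wid,\lev) rectangle (\r*\wid+\wid,\lev+1);}}
\draw (0,4) rectangle (16,5);
\foreach \lev in {0,...,4}{\node[left] at (0,\lev+0.5) {\small level \lev};}
\foreach \r in {0,...,15}{\node at (\r+0.5,0.5) {\small \r};}
\node at (3,1.5) {$\times$};
\node[below] at (11.5,0) {$n$};
\node[below] at (13.5,0) {$m$};
\end{tikzpicture}
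\caption{\textit{The blocks for $M=4$, when $[2:3]$ is the only block with a U-turn. The four maximal admissible blocks are shaded. The string $B=(1,1,0,1)$ corresponds to the leaf $n=11$, and its orbit is $[8:15]-11=[-3:4]$. The index $L=2$ leads to the leaf $m=13$, so $B^*=(1,0,1,1)$.}}
\label{fig:tree}
\end{figure}

\subsection{Proof of the theorem}

\begin{theorem}\label{thm:main}
For every step-size law $p$, the transition kernel of Algorithm~\ref{alg:nuts} is reversible with respect to $\pi$. In particular, \texttt{adaptNUTS} is reversible with respect to $\pi$.
\end{theorem}

\begin{proof}
Let $\theta\sim\pi$ and let $\theta'$ be the output. We must show that $\mathbb P(\theta\in A,\ \theta'\in C)$ is symmetric in the Borel sets $A$ and $C$. If no proposal is accepted then $\theta'=\theta$, so this event contributes a term that depends only on $A\cap C$. It therefore suffices to fix $k$ and prove the symmetry of
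\[
P_k(A,C)=\mathbb P(\theta\in A,\ \text{exponent $k$ is drawn},\ \theta^*\in C,\ \text{the proposal is accepted}).
\]

The state $x$ has density $c\,e^{-H(x)}$ for a constant $c$. Also $B=\bin(n)$ for a uniform leaf $n$ that is independent of $x$. For each $n$, substitute $x=T_k^nz=z_n$ in the integral over $x$. This substitution preserves Lebesgue measure. For $j\in\Lambda$, abbreviate
\[
w_j=e^{-H(z_j)},\qquad p_j=p(k\mid z_j,\bin(j)).
\]
From $(x,B)=(z_n,\bin(n))$, the exponent $k$ is drawn with probability $p_n$. By Lemma~\ref{lem:orbit} below, the orbit is then $O(n)-n$. Hence $m=n+L$ is drawn from $O(n)$ with probability proportional to $w_m$. By Lemma~\ref{lem:bstar} below, $(x^*,B^*)=(z_m,\bin(m))$, so the proposal is accepted with probability $1\wedge(p_m/p_n)$. Multiplying these probabilities by the density $c\,w_n$ gives
\begin{equation}\label{eq:flow}
P_k(A,C)=\frac{c}{2^M}\int_{\R^{2d}}\ \sum_{n,m\in\Lambda}\one_A(\theta_n)\,\one_C(\theta_m)\,W(n,m)\,dz,
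\end{equation}
where
\begin{equation}\label{eq:W}
W(n,m)=\one\{m\in O(n)\}\;\frac{w_n\,w_m}{\sum_{j\in O(n)}w_j}\;(p_n\wedge p_m).
\end{equation}
This includes the case $p_n=0$, which contributes nothing. By \eqref{eq:partition}, $W(n,m)=W(m,n)$. Exchanging $n$ and $m$ in \eqref{eq:flow} gives $P_k(A,C)=P_k(C,A)$.
\end{proof}

\begin{remark}[Other index selection kernels]
The argument in \cite{BCKM} allows step~3 to use any Borel kernel $Q_k(L\mid x,I)$ on $I$ such that
\begin{equation}\label{eq:Q}
e^{-H(x)}\,Q_k(L\mid x,I)=e^{-H(T_k^Lx)}\,Q_k(-L\mid T_k^Lx,\ I-L)\qquad\text{for } L\in I.
\end{equation}
So does ours. The fraction in \eqref{eq:W} becomes $w_n\,Q_k(m-n\mid z_n,O(n)-n)$. For $m\in O(n)$, \eqref{eq:Q} and \eqref{eq:partition} show that this equals $w_m\,Q_k(n-m\mid z_m,O(m)-m)$. Hence $W$ is still symmetric.
\end{remark}

\subsection{Lemmas on the orbit and on \texorpdfstring{$B^*$}{B*}}

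Throughout this subsection, $k$ and $z$ are fixed.

\begin{lemma}\label{lem:orbit}
For every leaf $n$, we have $I_k(z_n,\bin(n))=O(n)-n$.
\end{lemma}

\begin{proof}
Write $D_i=D_i(n)$, and let $E_i=D_i\setminus D_{i-1}$ be the other half of $D_i$. Since $T_k^jz_n=z_{n+j}$, we have $u_{z_n}(J-n)=u_z(J)$ and $s_{z_n}(J-n)=s_z(J)$ for every block $J$. So, after adding $n$ to all indices, Algorithm~\ref{alg:orbit} starts from $D_0$ and makes its tests with $u_z$ and $s_z$. If it enters round $i$ with $D_{i-1}$, then by \eqref{eq:digits} the extension is $E_i$. It therefore advances to $D_i$ if
\begin{equation}\label{eq:test}
u_z(D_{i-1})=s_z(E_i)=0,
\end{equation}
and stops otherwise.

By \eqref{eq:s}, a block $D$ has $s_z(D)=0$ exactly when $D$ is admissible and $u_z(D)=0$. Applying this to $D_{i-1}$ gives
\begin{align*}
D_i\text{ is admissible}
&\iff s_z(D_{i-1})=s_z(E_i)=0\\
&\iff D_{i-1}\text{ is admissible and \eqref{eq:test} holds.}
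\end{align*}
Since $D_0$ is admissible, induction on $i$ shows that the algorithm reaches $D_i$ if and only if $D_i$ is admissible. Its output is thus the largest admissible $D_i$, which is $O(n)$.
\end{proof}

\begin{lemma}\label{lem:bstar}
Suppose that Algorithm~\ref{alg:nuts} has $(x,B)=(z_n,\bin(n))$ and draws the exponent $k$ and the index $L$. Then $(x^*,B^*)=(z_m,\bin(m))$, where $m=n+L$.
\end{lemma}

\begin{proof}
We have $x^*=T_k^Lz_n=z_m$. By Lemma~\ref{lem:orbit}, $I+n$ is a block of level $\ell$ containing both $n$ and $m$, so $I+n=D_\ell(n)=D_\ell(m)$. After adding $n$ to all indices, step~4 descends through $D_\ell(m),\dots,D_0(m)$, and $B_i^*$ records which half of $D_i(m)$ is $D_{i-1}(m)$. By \eqref{eq:digits}, $B_i^*=\bin_i(m)$ for $i\le\ell$. For $i>\ell$, the leaves $n$ and $m$ lie in the same blocks of levels $i-1$ and $i$, so \eqref{eq:digits} gives $B_i^*=\bin_i(n)=\bin_i(m)$.
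\end{proof}

\begin{remark}
By Lemma~\ref{lem:bstar}, the loop that constructs $B^*$ can be replaced by a single addition: $B^*=\bin(\bin^{-1}(B)+L)$. In the coordinates $(z,k,n,m)$, the GIST involution of \cite{BCKM} fixes $z$ and $k$ and exchanges the two leaves.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALL}
C.~Andrieu, A.~Lee, and S.~Livingstone.
A general perspective on the Metropolis--Hastings kernel.
arXiv:2012.14881.

\bibitem{Bala}
K.~Balasubramanian.
A profile-separation framework for quantitative convergence of No-U-Turn samplers.
arXiv:2608.06336, 2026.

\bibitem{Betancourt}
M.~Betancourt.
A conceptual introduction to Hamiltonian Monte Carlo.
arXiv:1701.02434, 2017.

\bibitem{WALNUTS}
N.~Bou-Rabee, B.~Carpenter, T.~S.~Kleppe, and S.~Liu.
The within-orbit adaptive leapfrog No-U-Turn sampler.
arXiv:2506.18746, 2025.

\bibitem{BCKM}
N.~Bou-Rabee, B.~Carpenter, T.~S.~Kleppe, and M.~Marsden.
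Incorporating local step-size adaptivity into the No-U-Turn sampler using Gibbs self tuning.
arXiv:2408.08259, 2024. Numbering and comparisons refer to the arXiv text.

\bibitem{GIST}
N.~Bou-Rabee, B.~Carpenter, and M.~Marsden.
GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo.
arXiv:2404.15253, 2024.

\bibitem{Duane}
S.~Duane, A.~D.~Kennedy, B.~J.~Pendleton, and D.~Roweth.
Hybrid Monte Carlo.
\emph{Physics Letters B} 195 (1987), 216--222.

\bibitem{DGKSV}
A.~Durmus, S.~Gruffaz, M.~Kailas, E.~Saksman, and M.~Vihola.
On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn samplers.
arXiv:2307.03460, 2023.

\bibitem{HG}
M.~D.~Hoffman and A.~Gelman.
The No-U-Turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo.
\emph{Journal of Machine Learning Research} 15 (2014), 1593--1623.

\bibitem{Neal1994}
R.~M.~Neal.
An improved acceptance procedure for the hybrid Monte Carlo algorithm.
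\emph{Journal of Computational Physics} 111 (1994), 194--203.

\bibitem{Neal2003}
R.~M.~Neal.
Slice sampling.
\emph{Annals of Statistics} 31 (2003), 705--767.

\bibitem{Neal2011}
R.~M.~Neal.
MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}, Chapman \& Hall/CRC, 2011.

\bibitem{Papp}
T.~K.~Papp and contributors.
\texttt{DynamicHMC.jl}. Julia software package.

\bibitem{PA}
J.~Park and Y.~F.~Atchad\'e.
Markov chain Monte Carlo algorithms with sequential proposals.
arXiv:1907.06544, 2019.

\bibitem{TKB}
J.~H.~Tran, T.~S.~Kleppe, and N.~Bou-Rabee.
Locally adaptive step sizes for Hamiltonian Monte Carlo methods.
arXiv:2610.16506, 2026.

\end{thebibliography}

\end{document}
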